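# A Short Convergence Proof, with a Corrected Constant, for Random Pattern Shared Sparsification in Strongly Convex Analog Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ahn, Bennis and Kang bound the mean squared error of analog federated learning with a random shared sparsity pattern and local gradient accumulation. As printed, their main theorem assumes strongly convex losses with globally bounded gradients, so it holds vacuously. We keep strong convexity, bound the gradients only in mean square along the iterates, and give a half-page proof based on one scalar recursion. Gradients are full-batch, and the fading is drawn afresh in each round. Our bound has a faster transient than the original and, for two or more devices, a channel noise term that is no larger. Its noise-free residual is four times the original one. Some loss is unavoidable: under these assumptions the original inequality is false, and the factor four cannot be lowered below 4/3. The same identities give a counterexample to the companion bound for smooth losses, and a corrected version of it.**

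***Index Terms*—Federated learning, over-the-air computation, sparsification, error feedback, convergence analysis.**

## I. Introduction

In analog federated learning (FL), edge devices transmit their gradients simultaneously, and the wireless channel adds them for the parameter server (PS) [2]. A model usually has more entries than one round can carry, so the gradients must be compressed. In the *pattern shared sparsification* (PSS) of Ahn, Bennis and Kang [1], all devices send the same coordinates and store the others for later rounds.

The main theorem of [1] treats a uniformly random pattern. It bounds the mean squared distance to the optimum by a decaying term plus a residual proportional to the learning rate.

Two issues affect any new proof. First, the theorem assumes both strong convexity and a gradient bound on the whole space, and no function has both properties [3]. The argument in [1] needs the bound only at the iterates, so we adopt that reading. Second, that argument introduces two further hypotheses. Its (A.16) takes the stored and current gradients to be uncorrelated, and its (A.21) takes the error to be nonincreasing in time. Our proof needs neither.

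### A. Related Work

Gradient accumulation is also called error feedback. Stich, Cordonnier and Jaggi [4] analyzed it for smooth strongly convex losses, with gradients bounded along the iterates. Their tool, adapted from [5], is a *virtual iterate*: the model obtained by applying all stored gradients at once. Karimireddy *et al.* [6] treated nonsmooth convex losses. Both convex results concern the loss at an averaged iterate. Sun *et al.* [7] applied the method to over-the-air aggregation. For smooth losses without channel noise, learning rates proportional to the compression ratio appear in [8], [9], and tight rates in [10]. We know of no other proof of the last-iterate bound in [1].

Three ingredients of our main proof are known, and we reprove each of them:

- the bound on the stored gradients [4], [6];
- the recursion for their correlation with the current error [1, (A.8)];
- the bound on the error by the gradient, as used in [11].

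The simplification comes from subtracting twice this correlation from the squared error. The difference, which equals the squared error of the virtual iterate minus the squared size of the stored update, contracts in a single step. This replaces the sum over all past errors in [1].

### B. Our Contributions

All results assume the model of Sections II and III, strongly convex losses, and gradients bounded in mean square along the iterates.

- We prove the main bound of [1] for its whole range of learning rates, with a faster transient. Its residual factor $1+\Psi/P$ becomes $4+2\Psi/(MP)$, where $M$ is the number of devices, $P$ is the power, and $\Psi$ measures the fading.
- We do not recover the constant $1$, and we show that it cannot be recovered. The best constant valid for all compression ratios lies between $4/3$ and $4$.
- For smooth losses, we show that the second bound of [1] can fail whenever fewer than two thirds of the coordinates are sent. We prove a corrected bound, which implies the original when there are at least three devices and the problem is sufficiently ill-conditioned.

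## II. Problem Definition

### A. System Set-Up

Device $m\in\{1,\dots,M\}$ holds a differentiable loss $F_m:\mathbb R^D\to\mathbb R$. The goal is to find the minimizer $\theta^*$ of $F=\frac1M\sum_mF_m$. We translate coordinates so that $\theta^*=0$. As in the analysis of [1], the devices compute full gradients.

We write $|\cdot|$ for the Euclidean norm. For random vectors we use the mean-square norm and inner product,
$$\|X\|=(\mathrm E|X|^2)^{1/2},\qquad \langle X,X'\rangle=\mathrm E[X^TX'].$$
The quantity to be bounded is $r_t=\|\theta_t\|^2=\mathrm E|\theta_t-\theta^*|^2$.

### B. Communication Model

In round $t$, device $m$ sends $x_m^t\in\mathbb C^I$ with $|x_m^t|^2\le PI$. The PS receives
$$y_t=\sum_m h_m^tx_m^t+z_t,$$
where $z_t$ has independent $\mathcal{CN}(0,1)$ entries. The gains satisfy $\mathrm E|h_m^t|^{-2}\le\Psi<\infty$, and the downlink is noiseless. We assume $2I\le D$ and put
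$$p=\frac{2I}{D},\qquad q=1-p,\qquad \nu=\frac{\Psi}{MP}.$$

## III. Analog Federated Learning

We recall PSS with random selection [1]. In round $t$, the PS draws a uniformly random set of $2I$ coordinates. Let $S_t$ be the projection onto them. The pattern, the vector of gains and the noise are independent of one another and of the past.

Starting from $\Delta_m^0=0$, device $m$ forms
$$w_m^t=\nabla F_m(\theta_t)+\Delta_m^t,\qquad \Delta_m^{t+1}=(\mathrm{Id}-S_t)w_m^t. \tag{1}$$
It packs the selected entries of $w_m^t$ into $v_m^t\in\mathbb C^I$ and sends $\gamma_tv_m^t/h_m^t$, where $\gamma_t=\min_m|h_m^t|\sqrt{PI}/|v_m^t|$. The PS unpacks $y_t/(M\gamma_t)$ and takes a step with learning rate $\eta>0$.

Let $w_t$ and $\Delta_t$ denote the averages over the devices, and let $g_t=\nabla F(\theta_t)$. Then $w_t=g_t+\Delta_t$, and
$$\theta_{t+1}=\theta_t-\eta(S_tw_t+n_t),\qquad \Delta_{t+1}=(\mathrm{Id}-S_t)w_t. \tag{2}$$
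The noise $n_t$ is supported on the selected coordinates, and is zero if every $v_m^t$ vanishes. Given the past, the pattern and the gains, it has mean zero and second moment
$$\frac{I}{M^2\gamma_t^2}=\frac1{M^2P}\max_m\frac{|S_tw_m^t|^2}{|h_m^t|^2}. \tag{3}$$

## IV. Convergence Analysis

### A. Preliminaries

**Assumption 1.** Each $F_m$ is $\mu$-strongly convex, with $\mu>0$.

**Assumption 2.** $\|\nabla F_m(\theta_t)\|\le G$ for all $m$ and $t$.

**Assumption 3** (used only for the smooth case). Each $F_m$ is $L$-smooth.

Since $\nabla F(0)=0$, Assumption 1 gives
$$\nabla F(\theta)^T\theta\ge\mu|\theta|^2,\qquad\text{and hence}\qquad |\nabla F(\theta)|\ge\mu|\theta|. \tag{4}$$
Alongside $r_t$ we track two correlations and the mean squared step:
$$Y_t=\eta\langle\Delta_t,\theta_t\rangle,\qquad c_t=\eta\langle g_t,\theta_t\rangle,\qquad s_t=\eta^2\big(p\|w_t\|^2+\|n_t\|^2\big).$$

**Lemma 1.** *If $\theta_t$ and the $w_m^t$ are square integrable, then*
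$$r_{t+1}=r_t-2p(Y_t+c_t)+s_t,\qquad Y_{t+1}=q(Y_t+c_t). \tag{5}$$
*Consequently $V_t=r_t-2Y_t$ satisfies*
$$V_{t+1}=V_t-2c_t+s_t. \tag{6}$$

*Proof:* We have $\eta\langle w_t,\theta_t\rangle=Y_t+c_t$. Expanding the square in (2) gives the first identity, because $S_t$ is a projection with mean $p\,\mathrm{Id}$ and $n_t$ is conditionally centered. The vector $\Delta_{t+1}$ is supported on the unselected coordinates, where $\theta_{t+1}$ agrees with $\theta_t$. Thus $Y_{t+1}=\eta\langle(\mathrm{Id}-S_t)w_t,\theta_t\rangle=q(Y_t+c_t)$. Finally, (6) follows from $p+q=1$. ■

### B. Convergence Result

Define
$$A_\beta(t)=\prod_{j=1}^t\big(1-\beta(1-q^j)\big).$$
In this notation, Theorems 1 and 2 of [1] assert, respectively,
$$r_t\le A_{\eta\mu}(t)\,r_0+\frac{\eta G^2}{p\mu}\Big(1+\frac\Psi P\Big)\qquad\text{for }\eta<\frac1\mu, \tag{7}$$
and, for smooth losses,
$$r_t\le A_{\eta(\mu-L^2\eta)}(t)\,r_0+\frac{\eta G^2\Psi}{p(\mu-L^2\eta)P}\qquad\text{for }\eta<\frac\mu{L^2}. \tag{8}$$
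In (8) we read the exponent $t$ in [1, (30)] as the product index.

**Theorem 1.** *Under Assumptions 1 and 2, for every $\eta>0$ and $t\ge0$,*
$$r_t\le\rho^t\,r_0+\frac{\eta G^2}{p\mu}\Big(4+\frac{2\Psi}{MP}\Big),\qquad \rho=\max\{0,1-2\eta\mu\}. \tag{9}$$
*If $\eta<1/\mu$, then $\rho^t\le A_{\eta\mu}(t)$.*

*Proof:* See Appendix A. ■

**Theorem 2.** *Under Assumptions 1–3, put $\ell=4\mu L/p$. For $0<\eta<\mu/\ell$ and $t\ge0$,*
$$r_t\le A_{\eta(\mu-\ell\eta)}(t)\,r_0+\frac{3\eta G^2\Psi}{p(\mu-\ell\eta)MP}. \tag{10}$$
*In particular, (8) holds if $M\ge3$ and $L/\mu\ge4/p$.*

*Proof:* See Appendix B. ■

Assumption 2 holds for a large class of losses, including all smooth strongly convex ones, when $\eta$ is small.

**Corollary 1.** *Let Assumption 1 hold, let $r_0<\infty$, and suppose $|\nabla F_m(\theta)|\le b+\Lambda|\theta|$ for all $m$ and $\theta$. If $\eta\mu\le1/2$ and*
$$\delta:=\Lambda\sqrt{(4+2\nu)\eta/(p\mu)}<1,$$
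*then Assumption 2 holds with $G=(b+\Lambda\sqrt{r_0})/(1-\delta)$. Hence $\limsup_tr_t=O(\eta)$ as $\eta\to0$.*

*Proof:* For $\eta\mu\le1/2$, the proof of (9) at time $t$ uses the gradient bound only at earlier times. By induction on $t$,
$$\|\nabla F_m(\theta_t)\|\le b+\Lambda\sqrt{r_t}\le b+\Lambda\sqrt{r_0}+\delta G=G.\qquad ■$$

**Remark 1.** The printed hypothesis of [1] bounds the gradients at every point of $\mathbb R^D$. This contradicts (4), so both printed theorems are vacuously true. Assumption 2 is the weaker hypothesis under which they have content.

**Remark 2.** For $M\ge2$, Theorem 1 gives (7) with the single change of $1+\Psi/P$ to $4+\Psi/P$. For every $M$, it gives (7) with $G$ replaced by $2G$.

## V. Counterexamples

We now show that (7) and (8) do need correction. The proofs of Theorems 1 and 2 do not depend on this section. Both examples use any number $M$ of identical devices, with $\mu=1$ and $h_m^t=1$, so that $\Psi=1$.

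### A. The Constant in the Residual

**Proposition 1.** *Fix a rational $p\in(0,1)$ and $0<C<(1+\sqrt q)^2/3$. There is an instance satisfying Assumptions 1 and 2, with $\eta<1/\mu$, that violates (7) even after its residual is multiplied by $C$.*

The threshold exceeds $1$ for $p\le0.46$ and tends to $4/3$ as $p\to0$. In the example, the gradient concentrates on the coordinates that have never been sent, so it is strongly correlated with the stored gradient.

*Proof:* Take an integer $T>6/p$ and a dimension $D>T^2$ with $pD/2$ an integer. Put $\eta=1/T$, $\varepsilon=1/D$ and $\theta_0=(\varepsilon,\dots,\varepsilon)$, so that $r_0<\eta^2$. Let $\theta_+$ be the coordinatewise positive part of $\theta$. Define $\varphi$ on $[0,\infty)$ by $\varphi(0)=0$ and $\varphi'(x)=\min\{x/\varepsilon,1\}$, and set
$$F_m(\theta)=\tfrac12|\theta|^2+\varphi(|\theta_+|),\qquad \nabla F_m(\theta)=\theta+\frac{\theta_+}{\max\{|\theta_+|,\varepsilon\}}.$$
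This loss is $1$-strongly convex and has minimizer $0$. By Corollary 1 with $b=\Lambda=1$, Assumption 2 holds for all $P\ge1$ with
$$G=\frac{1+\eta}{1-\sqrt{6\eta/p}},$$
which tends to $1$ as $T\to\infty$.

First run the algorithm without noise. Let $N_k$ count the coordinates not selected before round $k$, and let $u_j=\sum_{k=0}^jN_k^{-1/2}$. We claim that up to time $T$ these coordinates equal $\varepsilon$ and all others are negative.

While this holds, the gradient in round $k$ is $\varepsilon+N_k^{-1/2}$ on a coordinate never yet selected. On any other coordinate it equals the coordinate itself. A coordinate first selected in round $j$ therefore moves to at most $\varepsilon-\eta u_j$, which is negative because $D>T^2$. Each later selection multiplies it by $1-\eta\tau>0$, where $\tau<T$ is the number of rounds since its previous selection. This proves the claim by induction.

Up to time $T$, those gaps $\tau$ sum to at most $T-1-j$. The product of the factors is thus at least $1-\eta(T-1-j)=(j+1)/T$. Omitting any terms with $N_j=0$, we obtain
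$$|\theta_T|^2\ge\sum_{j=0}^{T-1}(N_j-N_{j+1})\Big(\frac{j+1}T\Big)^2(\eta u_j-\varepsilon)^2. \tag{11}$$

Two given coordinates are both missed in a round with probability at most $q^2$. So $N_k/D$ has mean $q^k$ and variance at most $1/D$. As $D\to\infty$ with $T$ fixed, the right side of (11) therefore converges in probability to
$$\frac\eta p(1+\sqrt q)^2\cdot\frac1T\sum_{j=1}^T\Big(\frac jT\Big)^2\big(1-q^{j/2}\big)^2. \tag{12}$$
The average in (12) tends to $1/3$ as $T\to\infty$. Choose $C'$ with $C<C'<(1+\sqrt q)^2/3$. Then fix $T$ so large that (12) exceeds $C'\eta/p$ and
$$\eta^2+C\eta G^2/p<C'\eta/p. \tag{13}$$
By Fatou's lemma, we can fix $D$ so that the noiseless run has $r_T>C'\eta/p$.

Now restore the noise. For fixed patterns and fixed $z_t$, continuity of the gradient shows that $\theta_T$ tends to its noiseless value as $P\to\infty$. Fatou's lemma again gives $r_T>C'\eta/p$ for all large $P$. By (13), the proposed bound is smaller than $C'\eta/p$ for all large $P$. ■

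### B. The Learning Rate for Smooth Losses

**Proposition 2.** *Let $1\le\kappa<1/p-1/2$ and $C>0$. There is an instance satisfying Assumptions 1–3, with $\mu=L=1$, that violates (8) even after $L^2$ is replaced throughout by $\kappa L^2$ and the residual is multiplied by $C$. In particular, (8) can fail for every $p=2I/D<2/3$.*

*Proof:* Take $F_m(\theta)=|\theta|^2/2$ and $r_0=1$. Put
$$\xi=\frac1{M^2P},\qquad a=\frac{2p}{2-p},\qquad \eta=\frac a{1+\xi},$$
so that $\eta<a<1/\kappa$. Write $Z_t=\eta^2\|\Delta_t\|^2$ and $W_t=\eta^2\|w_t\|^2$. Since $g_t=\theta_t$, equations (2) and (3) give
$$c_t=\eta r_t,\qquad W_t=\eta^2r_t+2\eta Y_t+Z_t,\qquad s_t=p(1+\xi)W_t,\qquad Z_{t+1}=qW_t.$$
Using (5), $aq-2p=-a$ and $(1+\xi)\eta=a$, we find
$$\begin{aligned}r_{t+1}+aY_{t+1}+(1+\xi)Z_{t+1}&=r_t-a(Y_t+\eta r_t)+(1+\xi)W_t\\&=r_t+aY_t+(1+\xi)Z_t.\end{aligned}$$
This quantity therefore always equals $1$. Since $Y_t\ge0$ by (5), we have $r_t\le1$, and Assumption 2 holds with $G=1$.

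Let $R=\limsup_tr_t$. The recursions for $Y_t$ and $Z_t$ give
$$\limsup_tY_t\le\frac qp\eta R,\qquad \limsup_tZ_t\le\frac qp\Big(1+\frac{2q}p\Big)\eta^2R.$$
Hence
$$1\le\Big(1+\frac{2a\eta q}{p^2}\Big)R\le\Big(1+\frac{8q}{(1+q)^2}\Big)R\le3R.$$
As $t\to\infty$, the proposed bound tends to at most $Ca/(p(1-\kappa a)P)$. This is less than $1/3$ for large $P$. ■

## VI. Conclusion

For strongly convex losses with gradients bounded in mean square along the iterates, the error bound for PSS with random selection follows from the single identity (6). The transient is faster than the one stated in [1], and the residual is of the same order. Its constant has to be larger, and the best uniform value in $[4/3,4]$ remains open. For smooth losses, the admissible learning rate must in general shrink with the fraction of coordinates sent. We make no claim about the two guided variants of PSS in [1].

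## Appendix A: Proof of Theorem 1

Put $\alpha=\eta\mu$ and $\sigma=4\eta^2G^2/p$.

*The steps are small.* By (1), $\|w_m^0\|\le G$ and
$$\|w_m^{t+1}\|\le G+\sqrt q\,\|w_m^t\|\le G+(1-p/2)\|w_m^t\|.$$
So $\|w_m^t\|\le2G/p$ for all $m$ and $t$, and the same holds for the average $w_t$. Bounding the maximum in (3) by a sum and using independence, we get
$$\eta^2\|n_t\|^2\le\frac{\eta^2\Psi}{M^2P}\sum_mp\|w_m^t\|^2\le\sigma\nu,\qquad s_t\le\sigma(1+\nu). \tag{A.1}$$

*The correlation is small and nonnegative.* By (4) and $\|g_t\|\le G$,
$$r_t\le G^2/\mu^2,\qquad \alpha r_t\le c_t\le\eta G^2/\mu.$$
The first bound already gives (9) if $\alpha>1/2$, so let $\alpha\le1/2$. From $Y_0=0$ and $Y_{t+1}=q(Y_t+c_t)$, we obtain
$$0\le Y_t\le\frac{\eta G^2}{p\mu}. \tag{A.2}$$

*The difference contracts.* Since $c_t\ge\alpha r_t\ge\alpha V_t$, identity (6) gives
$$V_{t+1}\le(1-2\alpha)V_t+\sigma(1+\nu).$$
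Iterating from $V_0=r_0$ and using (A.2),
$$r_t=V_t+2Y_t\le(1-2\alpha)^tr_0+\frac{\sigma(1+\nu)}{2\alpha}+\frac{2\eta G^2}{p\mu}=\rho^tr_0+\frac{\eta G^2}{p\mu}(4+2\nu).$$
This is (9). Finally, if $\alpha<1$, every factor of $A_\alpha(t)$ is at least $1-\alpha\ge\rho$. ■

## Appendix B: Proof of Theorem 2

Keep $\sigma$ as in Appendix A, and put $\beta=\eta(\mu-\ell\eta)=\eta\mu(1-4L\eta/p)$. Then $0<\beta\le p\mu/(16L)\le p/16$. Let $Z_t=\eta^2\|\Delta_t\|^2$ and $W_t=\eta^2\|w_t\|^2$, so that $Z_{t+1}=qW_t$.

A convex $L$-smooth function with minimizer $0$ satisfies $|\nabla F(\theta)|^2\le L\nabla F(\theta)^T\theta$ [12, Theorem 2.1.5]. Thus $\eta^2\|g_t\|^2\le\eta Lc_t$. Also $\sqrt{W_t}\le\sqrt{Z_t}+\eta\|g_t\|$. Applying $(x+y)^2\le x^2/\lambda+y^2/(1-\lambda)$ with $\lambda=(2-p)/(2-p/2)$ gives
$$(2-p)W_t\le\Big(2-\frac p2\Big)Z_t+\frac{8\eta L}p\,c_t.$$

Set $U_t=V_t+2Z_t=\|\theta_t-\eta\Delta_t\|^2+Z_t$, a potential of the kind commonly used for error feedback. By (6) and (A.1),
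$$\begin{aligned}U_{t+1}&\le U_t-2c_t-2Z_t+(2-p)W_t+\sigma\nu\\&\le U_t-2\Big(1-\frac{4\eta L}p\Big)c_t-\frac p2Z_t+\sigma\nu\\&\le U_t-2\beta(r_t+2Z_t)+\sigma\nu\\&\le(1-2\beta)U_t+\sigma\nu.\end{aligned}$$
The last two lines use $c_t\ge\eta\mu r_t$, $\beta\le p/8$ and $Y_t\ge0$. Hence
$$U_t\le(1-2\beta)^tr_0+\frac{\sigma\nu}{2\beta}. \tag{B.1}$$

Next, (5) and (6) give
$$r_{t+1}=qr_t+p(V_{t+1}+Z_{t+1})+q\eta^2\|n_t\|^2\le qr_t+pU_{t+1}+\sigma\nu. \tag{B.2}$$
The identity says that the selected coordinates are copied from the virtual iterate. It is a mean-square form of the reparameterization in [9].

Since $1-\beta=(1-\beta/p)\cdot1+(\beta/p)\,q$, convexity of $x\mapsto x^{t+1}$ on $[0,1]$ gives $p(1-\beta)^{t+1}\le p-\beta(1-q^{t+1})$. Together with $A_\beta(t)\ge(1-\beta)^t$, this yields
$$A_\beta(t+1)-qA_\beta(t)\ge p(1-\beta)^{2t+1}\ge p(1-2\beta)^{t+1}. \tag{B.3}$$
Induction using (B.1)–(B.3) now gives
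$$r_t\le A_\beta(t)\,r_0+\sigma\nu\Big(\frac1{2\beta}+\frac1p\Big)\le A_\beta(t)\,r_0+\frac{3\sigma\nu}{4\beta},$$
which is (10).

If $L/\mu\ge4/p$, then $\ell\le L^2$. The function $A_\beta(t)$ is nonincreasing in $\beta\in[0,1]$, so (10) implies (8) when also $M\ge3$. ■
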